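# Semi-random affine matrix rank minimization via non-convex thresholding: recovery beyond the nuclear norm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m\times n$ matrix of rank $r=o(m)$, with $m\le n$, is observed through $d$ Gaussian measurements, and an adversary then mixes in further correct measurements. About $r(m+n)$ Gaussian measurements determine the matrix, while nuclear norm minimization needs about $2r(m+n+\sqrt{mn})$. Put $d_*=r(\sqrt m+\sqrt n)^2$. We prove that iterative singular value thresholding with the fraction function penalty and a geometric parameter schedule converges linearly to the true matrix once $d\ge1.003(1+\varepsilon)d_*$. This holds with high probability, from every feasible starting point and against every adversary. A second non-convex penalty removes the factor $1.003$. Conversely, for $n=O(m)$ and $d\le(1-\varepsilon)d_*$, any polynomial-time recovery method would find a projector planted in a random homogeneous linear system. For $r=1$ this means solving $O(k)$ planted homogeneous quadratic equations in $k$ unknowns. If the planted problem is hard, then $d_*$ is the sharp computational threshold. We support this hypothesis by a low-degree lower bound for $r=o(m^{1/3})$.

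## 1 Introduction

The affine matrix rank minimization problem is

$$(\mathrm{ARMP})\qquad \min_{X\in\mathbb R^{m\times n}}\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b. \tag{1}$$

Throughout, $m\le n$ and $b=\mathcal A(M)$ for a matrix $M$ of rank $r\ge1$. We take $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le d}$, where the $A_i$ are independent standard Gaussian matrices. Then $M$ is almost surely the unique solution of (1) when $d>r(m+n-r)$ [3,4]. The usual convex relaxation [2] minimizes the nuclear norm $\|X\|_*$ instead. For $r=o(m)$ it has a phase transition at $d\sim2r(m+n+\sqrt{mn})$ [5,6].

To reduce the bias of the nuclear norm, Cui, Peng, Li, Zhang and Yu [1] penalize $\sum_i\rho_a(\sigma_i(X))$, where

$$\rho_a(t)=\frac{a|t|}{a|t|+1},\qquad a>0, \tag{2}$$

is the fraction function (see also [7]). They solve the penalized problem by an iterative singular value thresholding algorithm (ISVTA). In their matrix completion experiments it succeeds with very few samples, provided that $a$ is well chosen. Their convergence theorem keeps the parameters fixed and concerns stationary points. It leaves open whether ISVTA finds $M$ where the nuclear norm does not, and how $a$ should be chosen.

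On purely Gaussian data, message passing is observed to work close to the identifiability limit [9]. Its analysis [10] depends on the distribution of $\mathcal A$. The guarantee for the nuclear norm is of a different kind, since it survives the addition of arbitrary true constraints. We ask how much can be gained over the nuclear norm while keeping this robustness. The natural setting is the semi-random model, which goes back to [11,12] and was adapted to sparse recovery in [13] and to matrix sensing in [14].

**Definition 1 (SrARMP).** An adversary sees $M,A_1,\dots,A_d$. It returns a finite list of pairs $(A,\langle A,M\rangle)$, in any order, which includes the $d$ pairs $(A_i,b_i)$. The task is to recover $M$ from the list. The affine space of matrices consistent with the list is denoted by $S$.

The works [13,14] assume a hidden restricted isometry and aim at fast running times. To our knowledge, no polynomial-time method for SrARMP was known to need fewer Gaussian measurements than the nuclear norm. Set

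$$d_*=r(\sqrt m+\sqrt n)^2. \tag{3}$$

We prove two results for each fixed $\varepsilon>0$.

* **Recovery (Theorem 2).** Let $r/n$ be small. Run ISVTA with $a$ increasing geometrically and $\lambda a^2$ fixed, where $\lambda$ is the regularization parameter. If $d\ge1.003(1+\varepsilon)d_*$, then with high probability it converges linearly to $M$ against every adversary. With the garrote penalty, $d\ge(1+\varepsilon)d_*$ suffices. Nothing is assumed about the nonzero singular values of $M$, and $r$ need not be known.
* **Hardness (Theorem 3 and Corollary 1).** Let $r=o(m)$, $n=O(m)$ and $d\le(1-\varepsilon)d_*$. With polynomially many added measurements, SrARMP is at least as hard as a planted homogeneous problem. The reduction is unconditional. Hardness of the planted problem is a hypothesis, for which Theorem 4 gives evidence when $r=o(m^{1/3})$.

For square matrices with $r=o(n)$, the resulting picture is as follows.

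| Method for SrARMP | Gaussian measurements, to leading order |
|---|---|
| Unlimited computation | $2nr$ |
| Best polynomial-time method, under Hypothesis 1 | $4nr$ |
| Thresholding with the garrote penalty | $4nr$ suffice |
| ISVTA with the fraction penalty | $4.012\,nr$ suffice |
| Nuclear norm minimization | $6nr$ |

Gradually increasing the non-convexity is an old idea [17]. It was applied to rank minimization in [18], and an adaptive choice of $a$ was proposed in [8]. Results on stationary points of non-convex low-rank objectives under restricted isometry assumptions include [19,20]. In community detection, a helpful adversary is known to move statistical thresholds [15] and, conditionally, computational ones [16]. Our reduction borrows from Bandeira, Kunisky and Wein [23] the idea of hiding a signal at the top of the spectrum of a Gaussian matrix.

Section 2 introduces the two thresholding operators and proves an inequality for them. Section 3 presents the algorithm and its convergence under a null space condition. Section 4 verifies that condition for Gaussian measurements, Section 5 contains the lower bound, and Section 6 concludes. We write $\|\cdot\|$ for the operator norm. Running times refer to real arithmetic, with Gaussian sampling and the singular value decomposition (SVD) as polynomial-time primitives.

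## 2 Two non-convex singular value thresholding operators

Let $w$ and $\kappa$ be one of the pairs

$$\begin{aligned}
&\text{fraction:}&& w(x)=(1+x/4)^{-2}, &&\kappa=1.003,\\
&\text{garrote:}&& w(x)=\tfrac12\big(\sqrt{x^2+4}-x\big), &&\kappa=1.
\end{aligned} \tag{4}$$

In both cases $w(0)=1$, $w>0$ and $-\frac12\le w'<0$ on $[0,\infty)$.

**Definition 2.** Let $0<\theta\le1$ and $\tau>0$. The operator $\mathcal T_{\theta,\tau}$ keeps the singular vectors of its argument. It replaces a singular value $s\le\theta\tau$ by $0$, and a singular value $s>\theta\tau$ by the unique $x>0$ with $x+\theta\tau\,w(x/\tau)=s$.

This is the proximal operator of $\theta\tau\sum_i\int_0^{\sigma_i(X)}w(t/\tau)\,dt$. For the fraction weight it is the closed-form operator $G_{\lambda,P}$ of [1], with

$$a=\frac1{4\tau},\qquad \lambda=8\theta\tau^2. \tag{5}$$

For the garrote weight,

$$x=s-\frac{2\theta\tau^2}{s+\sqrt{s^2+4(1-\theta)\tau^2}}.$$

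At $\theta=1$ this is the non-negative garrote [21] applied to singular values, a shrinkage of Efron–Morris type [22].

**Lemma 1.** *Suppose that $x>0$ and $w=w(x)$, or that $x=0$ and $w\in[0,1]$. Put $z=x+w$. Then for every $q\in[0,1]$,*

$$q^2z^2-w^2+\kappa(1-q^2)\ge2qx. \tag{6}$$

*Proof.* If $x=0$, the left side is $(1-q^2)(\kappa-w^2)\ge0$. Let $x>0$ and $e=zw-1$. For $0\le\nu\le\kappa-1$, the difference of the two sides is at least

$$(z^2-1-\nu)q^2-2xq+(1+\nu-w^2).$$

This polynomial in $q$ has a positive constant term, and

$$(z^2-1-\nu)(1+\nu-w^2)-x^2=\nu x^2-(\nu-e)^2.$$

It therefore suffices to find $\nu\in[0,\kappa-1]$ with $|\nu-e|\le x\sqrt\nu$.

For the garrote weight $e=0$, and we take $\nu=0$. For the fraction weight put $y=(1+x/4)^{-1}\in(0,1)$. Then $w=y^2$, $x=4(1-y)/y$ and

$$\frac ex=\frac14\,y(1-y)(y^2+2y-1)\le\frac12y^3(1-y)\le\frac{27}{512}<\sqrt{0.003}.$$

If $e\ge0$, take $\nu=\min\{e,0.003\}$. If $e<0$, then $y<\frac12$, so $x>4$ and $|e|/x\le\frac14y(1-2y)\le\frac1{32}$. The choice $\nu=0.003$ then gives $|\nu-e|/x\le0.032<\sqrt\nu$. ∎

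Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $M$, and write $P^\perp=I-P$ and $Q^\perp=I-Q$. Define the seminorm

$$\|H\|_M=\max\{\|P^\perp H\|_*,\ \|HQ^\perp\|_*\}.$$

It satisfies $\|X-M\|_M=\|X\|_M\le\|X\|_*$.

**Lemma 2.** *For any $B\in\mathbb R^{m\times n}$, let $X=\mathcal T_{\theta,\tau}(B)$ and $Y=(B-X)/(\theta\tau)$. Then*

$$\langle Y,X-M\rangle\ge\|X-M\|_M-\frac{\|X-M\|_F^2}{2\tau}-\frac{\kappa r\tau}{2}. \tag{7}$$

*Proof.* By scaling, assume $\tau=1$. An SVD of $B$ gives $X=\sum_{i\le m}x_iu_iv_i^T$ and $Y=\sum_{i\le m}w_iu_iv_i^T$, where each pair $(x_i,w_i)$ is as in Lemma 1. Put $Z=X+Y$, $z_i=x_i+w_i$ and $q_i=\|P^\perp u_i\|_2$. Since $P^\perp M=0$,

$$2\langle Y,X-M\rangle+\|X-M\|_F^2=\|Z-M\|_F^2-\|Y\|_F^2\ge\|P^\perp Z\|_F^2-\|Y\|_F^2=\sum_i(q_i^2z_i^2-w_i^2).$$

Also $\sum_i(1-q_i^2)\le\operatorname{tr}P=r$. Summing (6) over $i$ gives

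$$2\langle Y,X-M\rangle+\|X-M\|_F^2+\kappa r\ge2\sum_iq_ix_i\ge2\|P^\perp X\|_*.$$

The same argument with $q_i=\|Q^\perp v_i\|_2$ gives the lower bound $2\|XQ^\perp\|_*$. ∎

## 3 ISVTA with continuation for solving SrARMP

Given $X^0\in S$ and positive numbers $\tau_0,\tau_1,\dots$, define

$$X^{j+1}=\operatorname{proj}_S\big(\mathcal T_{\theta,\tau_j}(X^j)\big), \tag{8}$$

where $\operatorname{proj}_S$ is the Euclidean projection.

After orthonormalizing the listed measurements, we can write $S=\{X:\mathcal B(X)=y\}$ with $\mathcal B\mathcal B^*=I$. Then $\operatorname{proj}_S(X)=X+\mathcal B^*(y-\mathcal B(X))$. For the fraction weight, (8) is thus the ISVTA of [1] with step size $\mu=1$ and the varying parameters (5).

The following theorem is deterministic. It allows a general convex set $S$ and a tolerance $\zeta$, so that it also covers noisy data.

**Theorem 1.** *Let $S$ be a closed convex set containing $M$. Suppose that, for some $0<\delta\le1$ and $\zeta\ge0$,*

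$$\|X-M\|_M\ge(1+\delta)\sqrt{\kappa r}\,\|X-M\|_F\quad\text{for all }X\in S\text{ with }\|X-M\|_F>\zeta. \tag{9}$$

*Let $0<\theta\le\min\{1/4,\ \delta r/m\}$ and $X^0\in S$. Assume that $\tau_0\ge\|X^0\|_*$, and that $\tau_{j+1}^2\ge(1-\delta\theta)\tau_j^2$ and $\tau_j\ge2\zeta/\sqrt r$ for all $j$. Then the iterates (8) satisfy*

$$\|X^j-M\|_F\le\sqrt{\kappa r}\,\tau_j\qquad\text{for all }j\ge0.$$

*Proof.* Put $R_j=\sqrt{\kappa r}\,\tau_j$. Since $\|X^0-M\|_M\le\|X^0\|_*$, condition (9) gives $\|X^0-M\|_F\le\max\{\zeta,\|X^0\|_*\}\le R_0$.

Assume that $e:=\|X^j-M\|_F\le R:=R_j$. Put

$$h=\theta\tau_j,\qquad X=\mathcal T_{\theta,\tau_j}(X^j),\qquad Y=(X^j-X)/h,\qquad f=\|X-M\|_F.$$

Then $e^2=f^2+2h\langle Y,X-M\rangle+h^2\|Y\|_F^2$, and Lemma 2 yields

$$(1-\theta)f^2\le e^2+\theta R^2-2h\|X-M\|_M-h^2\|Y\|_F^2. \tag{10}$$

If $e\le\zeta$, then $e\le R/2$, and the right side of (10) is at most $R^2/2$.

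If $e>\zeta$, then (9) applies to $X^j$, so

$$\|X-M\|_M\ge(1+\delta)\sqrt{\kappa r}\,e-h\|Y\|_*.$$

We also have $2\|Y\|_*-\|Y\|_F^2\le m$ and $h^2m\le\delta\theta R^2$. Hence the right side of (10) is at most

$$e^2-2\theta(1+\delta)Re+\theta(1+\delta)R^2.$$

This is convex in $e\in[0,R]$. Its values at the endpoints are $\theta(1+\delta)R^2$ and $(1-\theta(1+\delta))R^2$.

Since $\theta(1+\delta)\le\frac12$, both cases give

$$(1-\theta)f^2\le(1-\theta-\delta\theta)R^2\le(1-\theta)(1-\delta\theta)R^2.$$

Thus $f\le R_{j+1}$. Projection onto $S$ does not increase the distance to $M$, which closes the induction. ∎

*Remark 1.* The constant $\sqrt r$ in (9) cannot be lowered, even for the purpose of identifiability. Let $M'$ be a partial isometry of rank $r$ whose column and row spaces are orthogonal to those of $M$. On the line through $M$ and $tM'$, the ratio $\|X-M\|_M/\|X-M\|_F$ is constant, and it tends to $\sqrt r$ as $t\to\infty$. This line contains two matrices of rank $r$.

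## 4 Convergence analysis for Gaussian measurements

We use two standard facts. First, a $p\times q$ standard Gaussian matrix $G$ with $p\ge q$ satisfies $\sqrt p-\sqrt q\le\mathbb E\sigma_q(G)$ and $\mathbb E\|G\|\le\sqrt p+\sqrt q$ [25]. The second is Gordon's theorem [24]: for a closed subset $\mathcal C$ of the Frobenius unit sphere and $t>0$,

$$\Pr\Big(\min_{H\in\mathcal C}\|\mathcal A(H)\|_2<\sqrt{d-1}-\mathbb E\max_{H\in\mathcal C}\langle G,H\rangle-t\Big)\le e^{-t^2/2}. \tag{11}$$

The next lemma rests on a block version of the bidiagonal reduction of Gaussian matrices [26].

**Lemma 3.** *A standard Gaussian $m\times n$ matrix can almost surely be written as $G=PGQ+G_1+G_2$, where $PG_1=0$, $G_2Q=0$ and*

$$\mathbb E(\|G_1\|+\|G_2\|)\le\sqrt m+\sqrt n+4\sqrt r+3\sqrt{2\log m}.$$

*Proof.* Put $P_{-1}=0$, $Q_{-1}=0$, $P_0=P$ and $Q_0=Q$. Let $P_{j+1}$ project onto $\operatorname{ran}P_j+G\operatorname{ran}Q_j$, and let $Q_{j+1}$ project onto $\operatorname{ran}Q_j+G^T\operatorname{ran}P_j$. Write $p_j=P_j-P_{j-1}$ and $q_j=Q_j-Q_{j-1}$. Then

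$$P_{j-1}^\perp GQ_{j-1}^\perp=p_jGq_j+P_j^\perp Gq_j+p_jGQ_j^\perp+P_j^\perp GQ_j^\perp. \tag{12}$$

The range of $p_{j+1}$ is that of $P_j^\perp Gq_j$, and the range of $q_{j+1}$ is that of $Q_j^\perp G^Tp_j$. So all $p_j$ and $q_j$ have rank at most $r$, and the two middle terms of (12) equal $p_{j+1}Gq_j$ and $p_jGq_{j+1}$.

Let $\mathcal F_j$ be generated by $P_iG$ and $GQ_i$ for $i<j$. The projectors $P_j,Q_j$ are $\mathcal F_j$-measurable. Passing from $\mathcal F_j$ to $\mathcal F_{j+1}$ reveals exactly the first three terms on the right of (12). By induction, given $\mathcal F_j$, the four terms are independent standard Gaussian matrices on their respective blocks.

In particular, both $P_j$ and $Q_j$ almost surely increase strictly until one of them is the identity. Hence $P_{m-1}^\perp GQ_{m-1}^\perp=0$. Summing (12) gives the required decomposition with

$$G_1=\sum_{j=0}^{m-1}p_{j+1}Gq_j+\sum_{j=1}^{m-1}p_jGq_j,\qquad G_2=\sum_{j=0}^{m-1}p_jGq_{j+1}.$$

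Within each of the three sums, the terms have mutually orthogonal row spaces and mutually orthogonal column spaces. The norm of each sum is therefore the largest norm of a term.

Given $\mathcal F_j$, the norm of the $j$-th term is a $1$-Lipschitz function of a standard Gaussian block. Its conditional mean is at most $\sqrt m+\sqrt r$, $2\sqrt r$ and $\sqrt n+\sqrt r$ in the three sums respectively. By Gaussian concentration, taking the maximum of at most $m$ terms adds at most $\sqrt{2\log m}$ to each expectation. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is $c>0$ with the following property. Let $M$ have rank $r\le cn$, let $(w,\kappa)$ be as in (4), and let*

$$d\ge(1+\varepsilon)\,\kappa\,r(\sqrt m+\sqrt n)^2.$$

*With probability at least $1-e^{-\varepsilon^2d/800}$, the following holds simultaneously for all adversaries, all $X^0\in S$ and all $0<\theta\le\varepsilon r/(4m)$. The iterates (8) with $\tau_j=\|X^0\|_*(1-\varepsilon\theta/4)^{j/2}$ satisfy*

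$$\|X^j-M\|_F\le\sqrt{\kappa r}\,\|X^0\|_*\,(1-\varepsilon\theta/4)^{j/2}\qquad\text{for all }j\ge0.$$

*Proof.* Put $\delta=\varepsilon/4$, $\gamma=(1+\delta)\sqrt{\kappa r}$ and $\mathcal C=\{H:\|H\|_F=1,\ \|H\|_M\le\gamma\}$. For $H\in\mathcal C$, Lemma 3 gives

$$\langle G,H\rangle=\langle PGQ,H\rangle+\langle G_1,P^\perp H\rangle+\langle G_2,HQ^\perp\rangle\le\|PGQ\|_F+\gamma(\|G_1\|+\|G_2\|).$$

Therefore

$$\mathbb E\max_{H\in\mathcal C}\langle G,H\rangle\le\gamma(\sqrt m+\sqrt n)+\Big[r+\gamma\big(4\sqrt r+3\sqrt{2\log m}\big)\Big].$$

Since $\sqrt{1+\varepsilon}\ge1+0.4\varepsilon$, the first term is at most $(1-3\varepsilon/28)\sqrt d$. Since $r\le cn$ and $n\ge1/c$, the bracket divided by $\sqrt d$ tends to zero uniformly as $c\to0$. For small $c$ the whole expression is thus at most $\sqrt{d-1}-\varepsilon\sqrt d/10$.

Apply (11) with $t=\varepsilon\sqrt d/20$. With the stated probability,

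$$\|\mathcal A(H)\|_2\ge\frac{\varepsilon\sqrt d}{20}\|H\|_F\qquad\text{whenever }\|H\|_M\le\gamma\|H\|_F. \tag{13}$$

Whatever the adversary does, $S\subseteq M+\ker\mathcal A$. So (13) implies (9) with $\zeta=0$. In particular $0\notin S$, so $\tau_0>0$, and Theorem 1 applies. ∎

The starting point $X^0=\operatorname{proj}_S(0)$ satisfies $\|X^0\|_*\le\sqrt m\|M\|_F$. With $\theta=\varepsilon r/(4m)$, relative error $t$ is then reached after $O(\varepsilon^{-2}(m/r)\log(2m/t))$ iterations. The choice $\theta=\varepsilon/(4m)$ costs a factor $r$ and requires no knowledge of the rank.

*Remark 2.* Suppose that every listed value has an error of at most $\omega$. Let $S$ be the polyhedron of matrices matching all listed values within $\omega$. Then $\|\mathcal A(X-M)\|_2\le2\omega\sqrt d$ on $S$, and (13) gives (9) with $\zeta=40\omega/\varepsilon$. If $\tau_j$ is not decreased below $2\zeta/\sqrt r$, Theorem 1 bounds the eventual Frobenius error by $81\omega/\varepsilon$.

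## 5 Hardness of SrARMP below the threshold

For a nonzero matrix $Z$, let $\mathcal G(Z)$ be the standard Gaussian law on the hyperplane $\{B:\langle B,Z\rangle=0\}$.

**Definition 3.** In the *planted projector problem* with parameters $(k,r,N)$, a uniformly random orthogonal projector $\Pi$ of rank $r$ on $\mathbb R^k$ is hidden. The input is $N$ independent samples from $\mathcal G(\Pi)$. The task is to find $\Pi$ with relative Frobenius error at most $1/10$.

**Hypothesis 1.** *There is no sequence with $k\to\infty$, $r=o(k)$ and $N=O(kr)$ along which a polynomial-time algorithm solves the planted projector problem with probability at least $1/2$.*

For $r=1$, the task is to find the planted unit solution of $N$ random equations $u^TB_iu=0$. For the related problem of refuting random quadratic systems, the known polynomial-time threshold is of order $k^2$ equations, with low-degree evidence that this is essentially optimal [27].

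### 5.1 Reduction from the planted projector problem

The idea is as follows. If $M$ is a partial isometry, then $\sum_ib_iA_i/\|b\|_2$ equals $\xi M$ plus Gaussian noise, with $\xi\approx\sqrt{d/r}$. The remaining combinations of the measurements are homogeneous equations. When $\xi<\sqrt m+\sqrt n$, a pure noise matrix has a large compression close to $\xi I$, and $M$ can be hidden inside it. This imitation has a small error, which the added measurements conceal.

Let $r\le k\le m/3$. Write $[Z]$ for the upper left $k\times k$ block of an $m\times n$ matrix $Z$. Write $\iota(K)$ for the $m\times n$ matrix obtained by padding a smaller matrix $K$ with zeros on the right and below.

Let $\Sigma$ be an $(m-r)\times(n-r)$ diagonal matrix with diagonal entries $s_1\ge s_2\ge\dots>0$. For a $k\times k$ matrix $K$ with $\|K\|\le s_k$, put $C=\operatorname{diag}(s_1,\dots,s_k)^{-1}K$ and

$$\mathcal H(C)=\begin{pmatrix}C&(I-CC^T)^{1/2}\\(I-C^TC)^{1/2}&-C^T\end{pmatrix},\qquad F(K)=\iota\big(\Sigma\,(\mathcal H(C)\oplus I)\big).$$

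The matrix $\mathcal H(C)$ is Halmos's orthogonal dilation of the contraction $C$ [28]. If $\|K\|>s_k$, put $F(K)=\iota(\Sigma)$.

**Lemma 4.** *Let $\Pi$ be an orthogonal projector of rank $r$ on $\mathbb R^k$, and let $P,Q$ project onto the column and row spaces of $\iota(\Pi)$. There are orthogonal matrices $J_1,J_2$, depending only on $\Pi$, with the following properties. For any $K$, put $\hat K=(I-\Pi)K(I-\Pi)$ and $W_0=J_1F(\hat K)J_2$.*

1. *$W_0=P^\perp W_0Q^\perp$, and the nonzero singular values of $W_0$ are those of $\Sigma$.*
2. *If $\|K\|\le s_k$, then $[F(K)]=K$, $[W_0]=\hat K$ and $\|W_0-F(K)\|_F\le9s_1\sqrt r$.*

*Proof.* Write $P=UU^T$, where $U$ has $r$ orthonormal columns. Let $U_*$ consist of the last $r$ coordinate vectors of $\mathbb R^m$, and put

$$J_1=I-(U-U_*)(U-U_*)^T.$$

This reflection exchanges $U$ with $U_*$ and fixes all vectors orthogonal to both. Define $J_2$ on $\mathbb R^n$ in the same way. The last $r$ rows and columns of $F(\hat K)$ vanish, and its nonzero singular values are those of $\Sigma$. This proves the first claim.

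Now let $\|K\|\le s_k$, so that also $\|\hat K\|\le s_k$. By construction $[F(K)]=K$ and $[F(\hat K)]=\hat K$. The reflections fix the padded vectors of $\ker\Pi$. Together with the first claim, this gives $[W_0]=\hat K$.

Let $C$ and $\hat C$ be the contractions associated with $K$ and $\hat K$. Their difference has rank at most $2r$ and norm at most $2$. The Powers–Størmer inequality [29] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for positive semidefinite $A$ and $B$. It gives

$$\|\mathcal H(C)-\mathcal H(\hat C)\|_F^2\le2\|C-\hat C\|_F^2+4\|C-\hat C\|_*\le32r.$$

Hence $\|F(K)-F(\hat K)\|_F\le4s_1\sqrt{2r}$. Finally, $J_1-I$ and $J_2-I$ have rank $r$, so $W_0-F(\hat K)$ has rank at most $2r$ and norm at most $2s_1$. The total distance is at most $6s_1\sqrt{2r}\le9s_1\sqrt r$. ∎

**Theorem 3.** *Fix $\varepsilon\in(0,\frac12]$ and $\Lambda\ge1$. There are constants $c,C_0>0$ and a randomized polynomial-time procedure with the following property. Let*

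$$m\le n\le\Lambda m,\qquad 1\le r\le k\le cm,\qquad d=\lfloor(1-\varepsilon)d_*\rfloor.$$

*Let $B_1,\dots,B_{2d}$ be independent samples from $\mathcal G(\Pi)$, where $\Pi$ is any orthogonal projector of rank $r$ on $\mathbb R^k$. From these samples the procedure produces orthogonal matrices $O_1,O_2$ and a list $\mathcal L$ of at most $n^{C_0}$ pairs. The matrix $M=O_1\iota(\Pi)O_2^T$ is a uniformly random partial isometry of rank $r$. The law of $(M,\mathcal L)$ is within total variation distance $o(1)$ of that of an instance of SrARMP with $d$ Gaussian measurements of $M$, uniformly as $n\to\infty$.*

*Proof.* Put $M_0=\iota(\Pi)$, $\alpha=1-\varepsilon/8$ and $\eta=\sqrt{1-\alpha^2}$. Put also $C_1=30000/\eta^2$ and $L=\lceil n^{C_1+5}\rceil$. Call a matrix $Z$ *off-block* if $[Z]=0$. Note that $rn/2\le d\le4n^2$.

*Step 1: the procedure.* Draw the following objects independently:

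* numbers $b_1,\dots,b_d$ with law $N(0,r)$;
* standard Gaussian off-block matrices $\Gamma_i$ and $\Gamma_{i\ell}$, for $i\le d$ and $\ell\le L$;
* the singular value matrix $\Sigma$ of an $(m-r)\times(n-r)$ matrix with independent $N(0,\alpha^2)$ entries;
* Haar distributed orthogonal matrices $O_1$ and $O_2$.

Compute

$$\beta=\frac b{\|b\|_2},\qquad \xi=\frac{\|b\|_2}{r},\qquad E_i=\iota(B_i)+\Gamma_i,\qquad E=\sum_{i\le d}\beta_iE_i,\qquad K=\xi I_k+\alpha[E],$$

and

$$Z_i=\beta_iF(K)+\alpha(E_i-\beta_iE)+\eta\,\iota(B_{d+i}).$$

The list $\mathcal L$ consists of the $dL$ pairs

$$\big(O_1(Z_i+\eta\Gamma_{i\ell})O_2^T,\ b_i\big),\qquad i\le d,\ \ell\le L. \tag{14}$$

The procedure does not use $\Pi$.

*Step 2: a likely event.* Let $\mathcal E$ be the event that

$$\xi\le(1-\tfrac{3\varepsilon}8)(\sqrt m+\sqrt n),\qquad \|[E]\|\le\tfrac\varepsilon8\sqrt m,\qquad s_k\ge(1-\tfrac\varepsilon4)(\sqrt m+\sqrt n),$$

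$$s_1\le3\sqrt n,\qquad \|E\|\le3\sqrt n,\qquad \max_i\beta_i^2\le\frac{12\log n}{d}.$$

We claim that $\Pr(\mathcal E)\to1$ if $c$ is small. The bounds on $\xi$ and $\beta$ follow from Gaussian tail bounds, since $r\xi^2$ has law $\chi_d^2$. Given $b$, the matrix $E$ has law $\mathcal G(M_0)$. So the bounds on $[E]$, $E$ and $s_1$ are the usual Gaussian norm estimates, provided that $3\sqrt c\le\varepsilon/8$.

By interlacing, $s_k/\alpha$ stochastically dominates the $(k+2r)$-th singular value of an $m\times n$ standard Gaussian matrix. By the Marchenko–Pastur law, a positive fraction of those singular values exceed $(1-\varepsilon/8)(\sqrt m+\sqrt n)$ with probability tending to one. This fraction is bounded below in terms of $\varepsilon$ and $\Lambda$, and we take $3c$ smaller than it. This proves the claim.

On $\mathcal E$ we have $\|K\|\le s_k$. Lemma 4 then gives $\langle F(K),M_0\rangle=\langle K,\Pi\rangle=\|b\|_2$. So on $\mathcal E$ every pair in (14) is a correct measurement of $M$.

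*Step 3: exactly Gaussian measurements.* This step belongs to the analysis and may use $\Pi$. With $P,Q,W_0$ as in Lemma 4, put

$$W=W_0+\xi M_0+\alpha(E-P^\perp EQ^\perp).$$

Choose independent uniform indices $\ell_i\le L$, and define

$$A_i^\circ=\beta_iW+\alpha(E_i-\beta_iE)+\eta E_i',\qquad E_i'=\iota(B_{d+i})+\Gamma_{i\ell_i}.$$

We show that the matrices $A_i=O_1A_i^\circ O_2^T$ are independent standard Gaussian matrices, independent of $M$.

Let $R_1$ be the identity on $\operatorname{ran}P$ and Haar distributed on its complement. Define $R_2$ likewise for $Q$. Take both independent of everything else. The map $\mathcal R(Z)=R_1ZR_2^T$ fixes $M_0$ and preserves $\mathcal G(M_0)$.

Condition on $b$. The matrix $W_0$ is a function of $\Sigma$ and $P^\perp EQ^\perp$, so it is independent of $E-P^\perp EQ^\perp$. The law of the latter matrix is invariant under each realization of $\mathcal R$. By the first claim of Lemma 4, $\mathcal R(W_0)$ is Gaussian with entry variance $\alpha^2$ on the block $\operatorname{ran}P^\perp\times\operatorname{ran}Q^\perp$. Therefore $\mathcal R(W)$ has the law of $\xi M_0+\alpha E$.

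Since $\beta$ is a unit vector, the family $(E_i-\beta_iE,\ E_i')_{i\le d}$ is independent of $(E,\Sigma,\mathcal R)$. Its law is also invariant under each realization of $\mathcal R$. Hence $(\mathcal R(A_i^\circ))_{i\le d}$ has the same law as

$$\Big(\beta_i(\xi M_0+\alpha E)+\alpha(E_i-\beta_iE)+\eta E_i'\Big)_{i\le d}=\Big(\frac{b_i}{r}M_0+\alpha E_i+\eta E_i'\Big)_{i\le d}.$$

The matrices $\alpha E_i+\eta E_i'$ are independent with law $\mathcal G(M_0)$. The matrix $M_0/\sqrt r$ has Frobenius norm one, and $b_i/\sqrt r$ is standard normal. After averaging over $b$, the $\mathcal R(A_i^\circ)$ are thus independent standard Gaussian matrices.

Finally, $O_1R_1^T$ and $O_2R_2^T$ are Haar distributed and independent of the $\mathcal R(A_i^\circ)$. They carry $\mathcal R(A_i^\circ)$ to $A_i$ and $M_0$ to $M$. This proves the assertion, and clearly $\langle A_i,M\rangle=b_i$.

*Step 4: hiding the difference.* Define a second list $\mathcal L'$. On $\mathcal E$, obtain it from $\mathcal L$ by replacing the pair with index $(i,\ell_i)$ by $(A_i,b_i)$, for each $i$. Outside $\mathcal E$, let it consist of the $d$ pairs $(A_i,b_i)$ alone. Then $\mathcal L'$ is an instance of SrARMP. Its adversary samples from the conditional law of $\mathcal L'$ given $M,A_1,\dots,A_d$.

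On $\mathcal E$, Lemma 4 gives $[W]=K=[F(K)]$ and

$$\|W-F(K)\|_F\le9s_1\sqrt r+\xi\sqrt r+2\sqrt r\,\|E\|\le35\sqrt{nr}.$$

So $\mathcal L'$ differs from $\mathcal L$ only in that $\Gamma_{i\ell_i}$ is shifted by the off-block matrix $V_i=\beta_i(W-F(K))/\eta$. This shift satisfies $\|V_i\|_F^2\le C_1\log n$.

Condition on $B_1,\dots,B_{2d}$, $b$, the $\Gamma_i$, $\Sigma$, $O_1$ and $O_2$. This fixes $M$, the event $\mathcal E$ and the $V_i$. For each $i$, the likelihood ratio of the shifted family $(\Gamma_{i\ell})_{\ell\le L}$ with respect to the unshifted one is

$$\frac1L\sum_{\ell\le L}\exp\Big(\langle V_i,\Gamma_{i\ell}\rangle-\tfrac12\|V_i\|_F^2\Big).$$

Its variance is $(e^{\|V_i\|_F^2}-1)/L\le n^{-5}$. The total variation distance between the laws of $(M,\mathcal L)$ and $(M,\mathcal L')$ is therefore at most $\Pr(\mathcal E^c)+dn^{-5/2}=o(1)$. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12]$ and $\Lambda\ge1$. Let $m\to\infty$ with $m\le n\le\Lambda m$, $r=o(m)$ and $d\le(1-\varepsilon)d_*$. Suppose that a polynomial-time algorithm recovers every $M$ of rank $r$, with relative Frobenius error at most $1/10$ and probability at least $2/3$, against every adversary that adds at most $n^{C_0}$ measurements.*

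1. *Hypothesis 1 is false.*
2. *If also $r\le m^{1/3-\delta}$ for a fixed $\delta\in(0,\frac13)$, then the rank-one planted problem in dimension $k_0=\lfloor cm/r\rfloor$ can be solved in polynomial time, with probability at least $1/2$, from $o(k_0^{2-\delta})$ equations.*

*Proof.* Surplus Gaussian measurements may be attributed to the adversary, so the algorithm applies to the instance in Theorem 3. Run it on $\mathcal L$, call the output $\hat M$, and return $[O_1^T\hat MO_2]$. With probability at least $2/3-o(1)$, this has relative error at most $1/10$ as an estimate of $\Pi$. For $k=\lfloor cm\rfloor$, the number of samples used is at most $8rn=O(kr)$. This proves the first claim.

For the second claim take $k=k_0r$. Given a sample $B$ from $\mathcal G(uu^T)$, add to $r^{-1/2}B\otimes I_r$ an independent standard Gaussian element of the orthogonal complement of $\{Z\otimes I_r\}$. The result has law $\mathcal G(uu^T\otimes I_r)$. Apply the preceding argument to $\Pi=uu^T\otimes I_r$, and project the estimate onto $\{Z\otimes I_r\}$. The number of samples is $O(rm)=o(k_0^{2-\delta})$. ∎

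### 5.2 A low-degree bound for the planted projector problem

Let $\mathbb P$ be the law of the input in Definition 3, and let $\mathbb Q$ be the law of $N$ independent standard Gaussian matrices. A recovery algorithm would distinguish these laws, by testing its answer on held-out samples. Failure of low-degree polynomials to distinguish them is a standard form of evidence for hardness [30]. The calculation below follows the method used for the spiked Wishart model in [23].

**Theorem 4.** *Let $r\le k/4$, $\omega=2800N/(kr)^2$ and $D\le\min\{N,1/\omega\}$. Every polynomial $f$ of degree at most $D$ in the input satisfies*

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big(e^{64Nr^2/k^2}-1+4\omega\big)\operatorname{Var}_{\mathbb Q}f. \tag{15}$$

*In particular, if $N=\Theta(kr)$ and $r=o(k^{1/3})$, the factor in (15) is $o(1)$ for all degrees up to a positive constant times $kr$.*

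*Proof.* Put $g_\Pi=(\langle B_i,\Pi\rangle/\sqrt r)_{i\le N}$. The conditional expectation $\mathbb E_{\mathbb Q}[f\mid g_\Pi]$ is a polynomial of degree at most $D$ in $g_\Pi$. Its value at $0$ is $\mathbb E_{\mathbb P}[f\mid\Pi]$. In terms of the orthonormal Hermite polynomials $h_\gamma$ on $\mathbb R^N$, this means that

$$\mathbb E_{\mathbb P}[f\mid\Pi]=\mathbb E_{\mathbb Q}[fL_\Pi],\qquad L_\Pi=\sum_{|\gamma|\le D}h_\gamma(0)h_\gamma(g_\Pi).$$

By the Cauchy–Schwarz inequality, it suffices to bound $\Delta=\mathbb E_{\mathbb Q}(\mathbb E_\Pi L_\Pi-1)^2$.

Let $\Pi'$ be an independent copy of $\Pi$, and put $t=\langle\Pi,\Pi'\rangle/r$. We have

$$\mathbb E_{\mathbb Q}[h_\gamma(g_\Pi)h_{\gamma'}(g_{\Pi'})]=\mathbf 1_{\gamma=\gamma'}\,t^{|\gamma|},\qquad \sum_\gamma h_\gamma(0)^2t^{|\gamma|}=(1-t^2)^{-N/2},$$

the second as an identity of power series. Since $D\le N$,

$$\Delta=\sum_{1\le j\le D/2}\binom{N/2+j-1}{j}\mathbb E\,t^{2j}\le\sum_{1\le j\le D/2}\frac{N^j}{j!}\,\mathbb E\,t^{2j}.$$

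Let $G=O(G^TG)^{1/2}$ be the polar decomposition of a $k\times r$ standard Gaussian matrix. Then $rt$ is distributed as the squared Frobenius norm of the first $r$ rows of $O$. The two polar factors are independent, so $\mathbb E[G\mid O]=sO$ with $s\ge\sqrt k-\sqrt r\ge\sqrt k/2$. For each integer $p\ge1$, Jensen's inequality gives

$$\mathbb E(s^2rt)^p\le\mathbb E(\chi^2_{r^2})^p\le(r^2+2p)^p.$$

Hence $\mathbb E\,t^{2j}\le(8r/k)^{2j}+(32j/(kr))^{2j}$. Using $j!\ge(j/e)^j$ and $\omega j\le\frac12$, we obtain

$$\Delta\le e^{64Nr^2/k^2}-1+\sum_{1\le j\le D/2}(\omega j)^j\le e^{64Nr^2/k^2}-1+\omega\sum_{j\ge1}j2^{1-j}.$$

The last sum equals $4$. ∎

For $r\gg k^{1/3}$ and $N=\Theta(kr)$, the statistic $\sum_i(\operatorname{tr}B_i)^2$ does distinguish $\mathbb P$ from $\mathbb Q$, although its law does not depend on $\Pi$. For such ranks, with $r=o(k)$, (15) gives only the factor $e^{o(N)}$. The evidence for Hypothesis 1 is correspondingly weaker there.

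## 6 Conclusions

For small $r/n$ and Gaussian measurements, a geometric schedule for $a$ and $\lambda$ gives the ISVTA of [1] a global recovery guarantee that no added true measurements can destroy. For square matrices, about $4.012\,nr$ measurements suffice, compared with $6nr$ for the nuclear norm. Under Hypothesis 1, for $r=o(m)$ and $n=O(m)$, the sharp threshold for polynomial-time recovery in the semi-random model is $r(\sqrt m+\sqrt n)^2$. The garrote penalty attains it, and the fraction penalty comes within $0.3\%$ of it. Entrywise sampling and the exact threshold for ranks proportional to $m$ remain open.

## References

1. A. Cui, J. Peng, H. Li, C. Zhang and Y. Yu, Affine matrix rank minimization problem via non-convex fraction function penalty. arXiv:1611.07777 (2016)
2. B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Review, 52, 471–501 (2010)
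3. Y. C. Eldar, D. Needell and Y. Plan, Uniqueness conditions for low-rank matrix recovery. Applied and Computational Harmonic Analysis, 33, 309–314 (2012)
4. E. Riegler, D. Stotz and H. Bölcskei, Information-theoretic limits of matrix completion. Proceedings of ISIT (2015)
5. D. L. Donoho, M. Gavish and A. Montanari, The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. PNAS, 110, 8405–8410 (2013)
6. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data. Information and Inference, 3, 224–294 (2014)
7. S. Zhang, P. Yin and J. Xin, Transformed Schatten-1 iterative thresholding algorithms for low rank matrix completion. arXiv:1506.04444 (2015)
8. A. Cui, J. Peng and H. Li, Adaptive iterative singular value thresholding algorithm to low-rank matrix recovery. arXiv:2001.05915 (2020)
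9. E. Romanov and M. Gavish, Near-optimal matrix recovery from random linear measurements. PNAS, 115, 7200–7205 (2018)
10. R. Berthier, A. Montanari and P.-M. Nguyen, State evolution for approximate message passing with non-separable functions. Information and Inference, 9, 33–79 (2020)
11. A. Blum and J. Spencer, Coloring random and semi-random k-colorable graphs. Journal of Algorithms, 19, 204–234 (1995)
12. U. Feige and J. Kilian, Heuristics for semirandom graph problems. Journal of Computer and System Sciences, 63, 639–671 (2001)
13. J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002 (2022)
14. X. Gao and Y. Cheng, Robust matrix sensing in the semi-random model. Proceedings of NeurIPS (2023)
15. A. Moitra, W. Perry and A. S. Wein, How robust are reconstruction thresholds for community detection? Proceedings of STOC (2016)
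16. M. Brennan and G. Bresler, Average-case lower bounds for learning sparse mixtures, robust estimation and semirandom adversaries. arXiv:1908.06130 (2019)
17. A. Blake and A. Zisserman, Visual Reconstruction. MIT Press (1987)
18. M. Malek-Mohammadi, M. Babaie-Zadeh and M. Skoglund, Iterative concave rank approximation for recovering low-rank matrices. arXiv:1504.01158 (2015)
19. M. Carlsson, D. Gerosa and C. Olsson, An unbiased approach to low rank recovery. arXiv:1909.13363 (2019)
20. A. D. McRae and R. Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381 (2026)
21. L. Breiman, Better subset regression using the nonnegative garrote. Technometrics, 37, 373–384 (1995)
22. B. Efron and C. Morris, Empirical Bayes on vector observations: an extension of Stein's method. Biometrika, 59, 335–347 (1972)
23. A. S. Bandeira, D. Kunisky and A. S. Wein, Computational hardness of certifying bounds on constrained PCA problems. Proceedings of ITCS (2020)
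24. Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Mathematics, 1317, 84–106 (1988)
25. K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 317–366 (2001)
26. J. W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix. Annals of Probability, 13, 1364–1368 (1985)
27. J.-T. Hsieh and P. K. Kothari, Algorithmic thresholds for refuting random polynomial systems. Proceedings of SODA (2022)
28. P. R. Halmos, Normal dilations and extensions of operators. Summa Brasiliensis Mathematicae, 2, 125–134 (1950)
29. R. T. Powers and E. Størmer, Free states of the canonical anticommutation relations. Communications in Mathematical Physics, 16, 1–33 (1970)
30. D. Kunisky, A. S. Wein and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636 (2019)
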